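# Transfinite Case Statements for First-Order MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Symbolic dynamic programming describes each finite-horizon solution of a first-order Markov decision process (FOMDP) by a sorted list of first-order cases, valid in every domain of objects, finite or infinite. We ask what becomes of this list over an infinite, discounted horizon. We show that an FOMDP has an optimal policy in every domain if and only if a single well-ordered, possibly *transfinite*, list of first-order rules is optimal in all of them.

We then determine how long the list must be. Every delete-free FOMDP with at most $k\ge2$ outcomes per action and $m\ge2$ reward values has an optimal list of length at most $\varphi_{k-1}(m-2)+1$, where $\varphi$ is the Veblen function. A simple logistics problem admits no shorter list, and with existential rules it needs this length even on finite domains. For two outcomes and two rewards the length is $\varepsilon_0+1$. Among all FOMDPs with rational parameters, the shortest lengths are exactly the ordinals $\omega\beta+1$ with $\beta$ recursive, and the existence of an optimal list is $\Pi^1_1$-complete.

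## 1 Introduction

First-order MDPs describe stochastic planning problems through objects and relations, without fixing which objects exist. Boutilier, Reiter and Price [2001] showed that value iteration can be carried out at this level. Each iteration ends with a *case statement* whose rows are sorted by value, and a state receives the value of the first row it satisfies (their Eq. (6)). The same statement is correct in every domain, and they point out that the domain may be infinite, even uncountable.

Finitely many cases do not always suffice in the limit. Kersting *et al.* [2004] observed that the optimal value function of the blocks world needs infinitely many. The general guarantees for relational value iteration therefore concern approximation [Wang *et al.*, 2008], while exact model checking over infinite domains has been obtained for states of bounded size [Yang *et al.*, 2021]. Finite lists of rules are also a standard language for learned policies [Khardon, 1999; Yoon *et al.*, 2002].

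This leaves open what an exactly optimal policy looks like. Iteration inserts new rows between old ones, so in the limit a state may satisfy infinitely many rows without satisfying a first one. There may then be no optimal action at all. *When is the optimal policy still a list of first-order cases, and how long is that list?* To our knowledge the question has not been studied. We answer it in three steps.

1. If optimal policies exist in all domains, finite and infinite, then one well-ordered list of first-order rules is optimal in all of them (Theorem 1).
2. They do exist whenever optimal actions never make the agent worse off, and in particular in delete-free problems. With at most $k\ge2$ outcomes and $m\ge2$ reward values, the worst-case length is exactly $\varphi_{k-1}(m-2)+1$ (Theorems 2 and 3). One unary fluent and a fair coin already force length $\varepsilon_0+1$, where $\varepsilon_0=\sup\{\omega,\omega^\omega,\omega^{\omega^\omega},\dots\}$.
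3. For arbitrary FOMDPs with rational parameters, the shortest lengths are exactly the ordinals $\omega\beta+1$ with $\beta$ recursive (Theorem 4).

The second step builds on the theory of *fusible numbers*. These are generated from $0$ by applying $(x+y+1)/2$ whenever the result exceeds both arguments, and they have order type $\varepsilon_0$ [Xu, 2012; Erickson *et al.*, 2022]. Bufetov *et al.* [2022] proved that $(x_1+\dots+x_k+1)/k$ gives type $\varphi_{k-1}(0)$, and that no single monotone linear map of $k$ variables gives more. We need versions of these facts for several discounted maps, and for sets given by a Bellman equation rather than by generators. Lemmas 2–4 supply them, the first two by adapting arguments from those papers. Our contribution is the results on policies.

Section 2 reviews FOMDPs. Section 3 introduces transfinite case statements, Section 4 treats problems without setbacks, and Section 5 treats the general case. We close with some open questions.

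## 2 First-Order MDPs

We use the model of Boutilier *et al.* [2001], with action-dependent rewards, and suppress situation arguments. A *state* is a structure for a finite vocabulary of static relations and fluents. Its domain may have any cardinality.

There are finitely many action types $A(\vec x)$. Each has a first-order precondition and finitely many deterministic *nature's choices*, whose effects are given by successor state axioms. Choice probabilities and rewards are given by case statements, that is, by finite first-order partitions with a real number attached to each cell. An *outcome* is a state produced by a choice of positive probability. We assume that some action is executable in every state, and that the discount factor satisfies $0<\gamma<1$. The FOMDP is *rational* if $\gamma$ and all probabilities and rewards are rational.

Writing $s_j$ for the outcomes of $a$ in $s$, value iteration sets $V^0=0$ and

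$$Q^n(a,s)=R(a,s)+\gamma\sum_j p_j(a,s)V^{n-1}(s_j),\qquad V^n(s)=\max_a Q^n(a,s).$$

We rely on Theorem 1 of Boutilier *et al.* in this form: *each $V^n(s)$ and $Q^n(A(\vec x),s)$ is given by a case statement that is correct in all states.* Their construction is effective for rational FOMDPs.

The usual contraction argument gives limits $V^*$ and $Q^*$ with

$$|V^n-V^*|\le K\gamma^n,\qquad |Q^n-Q^*|\le K\gamma^n, \tag{1}$$

where $K=1+\max|R|/(1-\gamma)$. The function $V^*$ is the unique bounded solution of the Bellman equation, and $V^*(s)=\sup_aQ^*(a,s)$. An executable action is *optimal* if it attains this supremum. A policy that uses only optimal actions attains $V^*$. In a state with no optimal action, no policy does.

Such states exist. Suppose a truck earns 1 for each one-way road it drives along. If its city is the start of a dead-end path of every finite length, then every first move can be improved.

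Let $\mathit{Opt}_n(a)$ be the first-order condition that $a$ is executable and $Q^n(a,s)\ge V^n(s)-3K\gamma^n$. By (1), an action is optimal iff it satisfies every $\mathit{Opt}_n$. Moreover, an action with $Q^*(a,s)\ge V^*(s)-K\gamma^N$ satisfies $\mathit{Opt}_1,\dots,\mathit{Opt}_N$. In any state, some fixed action type supplies such an action for every $N$. The compactness theorem therefore gives:

$$\text{every state is elementarily equivalent to one with an optimal action.} \tag{2}$$

## 3 Representing Optimal Policies

### 3.1 Transfinite Case Statements

A *rule* $\psi$ consists of a first-order formula $\psi_A(\vec x)$ for each action type, implying the precondition of $A$. It *selects* the actions $A(\vec x)$ for which $\psi_A(\vec x)$ holds, and it *fires* if it selects at least one.

A *transfinite case statement*, or *list*, of length $\lambda$ is a sequence of rules $(\psi_\xi)_{\xi<\lambda}$ indexed by ordinals. The agent finds the first rule that fires and performs any action it selects. The list is *optimal* if in every state some rule fires, and the first such rule selects only optimal actions.

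Finitely many consecutive rules can be merged into one. An ordinary case statement thus has length 1 in this sense.

### 3.2 The Space of Theories

Let $X$ be the set of complete first-order theories of states, with basic open sets $[\theta]=\{T:\theta\in T\}$ for sentences $\theta$. This is a compact Hausdorff space. By (1), $V^*$ is a continuous function on $X$.

Whether a rule fires is expressed by one sentence. Whether it selects only optimal actions is expressed by the sentences $\forall a\,(\psi(a)\supset \mathit{Opt}_n(a))$, and so is a closed condition on $X$. Call a rule *safe on* $Z\subseteq X$ if it selects only optimal actions at every theory in $Z$.

Define a decreasing sequence of closed sets by $D^0=X$,

$$D^{\alpha+1}=\{T\in D^\alpha:\text{no rule that is safe on }D^\alpha\text{ fires at }T\},$$

and intersections at limit ordinals. This is an exhaustion of the classical Cantor–Bendixson kind [Kechris, 1995].

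### 3.3 From Existence to Representation

Suppose that every countable state has an optimal action. We apply the omitting types theorem [Chang and Keisler, 1990]: given a complete theory $T$ in a countable language and finitely many sets of formulae, either some countable model of $T$ realizes none of them, or a single formula consistent with $T$ implies, modulo $T$, every member of one set.

Take the sets $\{\mathit{Opt}_n(A(\vec x)):n\ge1\}$, one for each $A$. Our supposition excludes the first alternative. Hence at each $T\in X$ some rule fires and selects only optimal actions. Each rule does so on a closed set $S_\psi$, and these countably many sets cover $X$.

Let $D^\alpha$ be nonempty. By the Baire category theorem there are $\theta$ and $\psi$ with $\emptyset\ne D^\alpha\cap[\theta]\subseteq S_\psi$. The rule $\theta\wedge\psi$ is safe on $D^\alpha$. It fires somewhere in $D^\alpha$ and nowhere in $D^{\alpha+1}$, so different stages yield different rules. The sequence therefore becomes empty at a countable stage, which by compactness is a successor $\beta+1$. We call $\beta$ the *rank* of the FOMDP.

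**Building a list.** For each $\alpha<\beta$, form a block of length $\omega$ that enumerates the rules safe on $D^\alpha$. By compactness, finitely many rules safe on $D^\beta$ together fire throughout $D^\beta$. Their disjunction forms a last block of length 1. Concatenating the blocks gives a list of length $\omega\beta+1$.

At a theory in $D^\alpha\setminus D^{\alpha+1}$, no rule of an earlier block fires, some rule of block $\alpha$ fires, and all rules of that block select only optimal actions. The list is thus optimal.

**No list is shorter.** We claim that in any optimal list, no rule of index below $\omega\alpha$ fires on $D^\alpha$. The cases of zero and limit $\alpha$ are immediate. Assume the claim for $\alpha$, and merge $\psi_{\omega\alpha},\dots,\psi_{\omega\alpha+n}$ into one rule. That rule is safe on $D^\alpha$, so none of its constituents fires on $D^{\alpha+1}$. This proves the claim. Since $D^\beta\neq\emptyset$, the length exceeds $\omega\beta$.

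An optimal list plainly provides an optimal action in every state, so we have proved:

**Theorem 1** *For any FOMDP the following are equivalent: every state has an optimal action; every countable state has an optimal action; there is an optimal list. When they hold, the shortest optimal list has length $\omega\beta+1$, where the countable ordinal $\beta$ is the rank.*

### 3.4 Bounding the Rank from Below

Having many values does not by itself force a long list, since a single rule may be optimal in states of many different values. The next lemma excludes this when the agent must choose among independent opportunities. We call a set of reals *well-ordered downward* if each nonempty subset has a greatest element. We write $Y^{(\alpha)}$ for the set obtained from $Y$ by removing isolated points $\alpha$ times.

**Lemma 1** *Let $\mathcal C$ be a class of states, defined by a sentence and closed under disjoint unions, such that for states in $\mathcal C$:*

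*(U1) the value of a union is the supremum of the values of its parts;*

*(U2) if $V^*(s)<V^*(t)$, no action with all its arguments in $s$ is optimal in $s\sqcup t$.*

*If the set $Y$ of values of states in $\mathcal C$ is well-ordered downward with type $\omega^\beta+1$, then $D^\beta\ne\emptyset$.*

*Proof.* Fix one model of each complete theory in $\mathcal C$. For $v\in Y$, let $s_v$ be the disjoint union of $\aleph_0$ copies of each such model of value at most $v$. Then $V^*(s_v)=v$. We show by induction that the theory of $s_v$ lies in $D^\alpha$ whenever $v\in Y^{(\alpha)}$. Only the successor step needs proof.

Let $v\in Y^{(\alpha+1)}$. As $Y$ has no infinite increasing sequence, $v$ is a limit from above of points of $Y^{(\alpha)}$. Suppose that a rule $\psi$ of quantifier rank $q$ is safe on $D^\alpha$ and selects $a$ in $s_v$.

Equivalence up to quantifier rank $q$ divides the theories in $\mathcal C$ into finitely many compact classes, and $V^*$ attains a minimum on each. Choose $v'>v$ in $Y^{(\alpha)}$ so that no such minimum lies in $(v,v']$. Then $s_{v'}=s_v\sqcup t$, where $t$ has value $v'$ and each part of $t$ is $q$-equivalent to infinitely many parts of $s_v$.

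The duplicator wins the $q$-round Ehrenfeucht–Fraïssé game on $(s_v,a)$ and $(s_{v'},a)$. She copies moves in the parts containing arguments of $a$. She pairs any other newly visited part with an unvisited $q$-equivalent part on the other side, and follows a winning strategy for that pair.

So $\psi$ selects $a$ in $s_{v'}$, where $a$ is not optimal by (U2). But the theory of $s_{v'}$ lies in $D^\alpha$ by induction, which contradicts safety. This completes the induction.

Finally, $Y$ is compact, hence homeomorphic to the ordinal $\omega^\beta+1$. Thus $Y^{(\beta)}\ne\emptyset$. ∎

## 4 Dynamic Programming without Setbacks

### 4.1 Progressive FOMDPs

An FOMDP is *progressive* if $V^*(s')\ge V^*(s)$ for every state $s$ and every outcome $s'$ of an optimal action in $s$. Two familiar classes have this property.

**Delete-free problems.** Call an FOMDP *delete-free* if:

- each successor state axiom has the form $F(\vec x,do(a,s))\equiv F(\vec x,s)\vee\Phi_F(\vec x,a,s)$;
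- fluents occur only positively in the $\Phi_F$ and in preconditions;
- probabilities depend only on static relations;
- making more fluent atoms true never lowers a reward.

By induction on $n$, making more fluent atoms true never lowers $V^n$, and hence never lowers $V^*$. Every outcome arises from its state in this way, so the FOMDP is progressive.

**Goal problems with harmless failures.** Suppose that goal states are absorbing and pay 1, other states pay 0, and each action has at most one outcome $s'$ that changes the state. The logistics actions of Boutilier *et al.* are of this kind. Outside the goal, an optimal action satisfies $V^*(s)=\gamma\big(pV^*(s')+(1-p)V^*(s)\big)$. Values are nonnegative, so $V^*(s')\ge V^*(s)$ whenever $p>0$.

### 4.2 Ordinals and Affine Maps

From here on we often negate values, so that better states come first in the usual order of the reals. We write $\mathrm{ot}(W)$ for the order type of a well-ordered set $W$.

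**Veblen functions.** Put $\varphi_0(\alpha)=\omega^\alpha$, and let $\varphi_{i+1}$ enumerate the fixed points of $\varphi_i$. Each $\varphi_i$ is strictly increasing and continuous, and $\varphi_1(0)=\varepsilon_0$. Let $\mathcal K_0$ be the class of ordinals $\omega^{\omega^\alpha}$. For $i\ge1$, let $\mathcal K_i\subseteq\mathcal K_0$ be the range of $\varphi_i$. We use two standard facts.

**(O1)** If $A,B\subseteq\mathbb R$ are well-ordered, so are $A\cup B$ and $A+B$. Their types are at most the natural sum and the natural product, respectively, of $\mathrm{ot}(A)$ and $\mathrm{ot}(B)$ [Carruth, 1942]. Both operations therefore preserve having type below a given $\Lambda\in\mathcal K_0$.

**(O2)** If $i\ge1$ and $\beta<\Lambda\in\mathcal K_i$, then $\mathcal K_{i-1}\cap(\beta,\Lambda)$ has type $\Lambda$. This holds because $\Lambda$ is a fixed point of the enumeration of $\mathcal K_{i-1}$ and is closed under addition.

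**Affine maps.** A *map of arity $i$* will mean a function

$$h(\vec x)=b+a_1x_1+\dots+a_ix_i,\qquad a_j>0,\quad \sum_ja_j<1.$$

Its *fixed point* is $c=b/(1-\sum_ja_j)$. Note that $h(x,\dots,x)>x$ iff $x<c$.

A bounded set $W$ is *$k$-supported over $B$* if, for some finite family of such coefficient vectors of lengths $0,\dots,k$, every $w\in W$ can be written as

$$w=b+\sum_ja_jw_j\qquad\text{with } b\in B,\quad w_j\in W,\quad w_j\le w. \tag{3}$$

We write $C$ for the set of fixed points of all maps that have coefficients in this family and constant term in $B$.

**Lemma 2** *A set that is $k$-supported over a finite set is well-ordered.*

*Proof.* Otherwise let $v$ be the infimum of the limits of strictly decreasing sequences in $W$. Every interval $(v,v+\delta)$ meets $W$, so some sequence $w^n\in W$ strictly decreases to $v$. Pass to a subsequence on which (3) uses one map and each argument sequence $w^n_j$ is either strictly decreasing or nondecreasing. Let $v_j$ be its limit, so that $v=b+\sum_ja_jv_j$.

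In the decreasing case $v_j\ge v$, and so $w^n_j-v_j\le w^n-v$. In the nondecreasing case the same inequality holds because its left side is at most 0. Hence $0<w^n-v\le(\sum_ja_j)(w^n-v)$, a contradiction. ∎

For a limit ordinal $\Lambda\le\mathrm{ot}(W)$, let $x_\Lambda$ be the supremum of the first $\Lambda$ elements of $W$. It is strictly increasing in $\Lambda$.

**Lemma 3** *Let $W$ be $k$-supported over $B$, both sets being well-ordered.*

*(a) If $k\ge1$, $\Lambda\in\mathcal K_{k-1}$ and $\mathrm{ot}(B)<\Lambda\le\mathrm{ot}(W)$, then $x_\Lambda$ lies in the closure $\overline C$.*

*(b) If $\Lambda\in\mathcal K_k$ and $\mathrm{ot}(B)<\Lambda$, then $\mathrm{ot}(W)<\Lambda$.*

*Proof.* For $k=0$ we have $W\subseteq B$, which gives (b). Let $k\ge1$ and assume (b) for $k-1$.

(a) Suppose that $x=x_\Lambda$ has distance $d>0$ from $C$. Let $\sigma<1$ be the largest coefficient sum, and put

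$$\delta=(1-\sigma)d,\qquad W_0=W\cap(-\infty,x-\delta],\qquad W_1=W\cap(x-\delta,x).$$

Then $\mathrm{ot}(W_0)<\Lambda=\mathrm{ot}(W_0)+\mathrm{ot}(W_1)$.

Write $w\in W_1$ as in (3), using a map with fixed point $c$. If all its arguments were in $W_1$, we would have

$$\Big(1-\sum_ja_j\Big)|x-c|=\Big|(x-w)-\sum_ja_j(x-w_j)\Big|<\delta,$$

and hence $|x-c|<d$. So at least one argument lies in $W_0$.

Absorb all arguments in $W_0$ into the constant term. This shows that $W_1$ is $(k-1)$-supported over a finite union $B'$ of sets $B+\sum_{j\in J}a_jW_0$. By (O1), $\mathrm{ot}(B')<\Lambda$, and by induction $\mathrm{ot}(W_1)<\Lambda$. Thus $\Lambda$ is a sum of two smaller ordinals, which is impossible.

(b) The set $C$ is a finite union of positive multiples of $B$, so $\mathrm{ot}(C)<\Lambda$. Each point of $\overline C\setminus C$ is a limit of $C$ from below. Sending it to the least larger element of $C$ is strictly increasing, and is defined for all such points except possibly the last. By (O1), $\mathrm{ot}(\overline C)<\Lambda$.

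If $\mathrm{ot}(W)\ge\Lambda$, then by (a) the points $x_{\Lambda'}$ with $\Lambda'\in\mathcal K_{k-1}\cap(\mathrm{ot}(B),\Lambda)$ lie in $\overline C$. By (O2) they have type $\Lambda$, a contradiction. ∎

### 4.3 The Sorted Case Statement

Consider a progressive FOMDP with at most $k\ge2$ outcomes per action and reward values $r_1>\dots>r_m$, where $m\ge2$. Put $c_i=-r_i/(1-\gamma)$, and let $W\subseteq[c_1,c_m]$ be the set of all numbers $-V^*(s)$.

By (2), every value belongs to some state that has an optimal action. The Bellman equation for that action reads

$$-V^*(s)=-r_i+\sum_j\gamma p_j\,\big(-V^*(s_j)\big),$$

and $-V^*(s_j)\le -V^*(s)$ because the FOMDP is progressive. So $W$ is $k$-supported over $\{-r_1,\dots,-r_m\}$. Every coefficient sum equals $\gamma$, whence $C=\{c_1,\dots,c_m\}$. By Lemma 2, $W$ is well-ordered.

Let $\Lambda_i=\varphi_{k-1}(i)$, and suppose that $\mathrm{ot}(W)\ge\Lambda_{m-2}$. By Lemma 3(a), the $m$ points

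$$c_1<x_{\Lambda_0}<\dots<x_{\Lambda_{m-2}}$$

all lie in $C$. The last is therefore $c_m$, and at most one element of $W$ follows the first $\Lambda_{m-2}$. In every case, then, $\mathrm{ot}(W)\le\Lambda_{m-2}+1$.

It remains to express each row in first-order logic. The negated Q-values lie in finitely many sets $-r_i+\sum_j\gamma p_jW$. By (O1), the set of all Q-values is thus well-ordered downward. In particular, every state has an optimal action.

Also, below each value $v$ there is an interval $(v-2\delta,v)$ containing no Q-value. Choose $n$ with $K\gamma^n<\delta$ and define the rule

$$\psi_v(a)\ \equiv\ a\text{ is executable}\ \wedge\ Q^n(a,s)\ge v-\delta. \tag{4}$$

By (1), it selects exactly the actions with $Q^*(a,s)\ge v$. List these rules in decreasing order of $v$. The first to fire in $s$ is $\psi_{V^*(s)}$, and it selects exactly the optimal actions. We conclude:

**Theorem 2** *A progressive FOMDP with at most $k\ge2$ outcomes per action and $m\ge2$ reward values has an optimal list of length at most $\varphi_{k-1}(m-2)+1$. The list has one row for each optimal value, and each row is a threshold condition on some finite iterate $Q^n$.*

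The sorted case statement of Boutilier *et al.* thus survives in the limit. It gives both the exact value and the exact set of optimal actions in every domain.

### 4.4 An Illustration That Attains the Bound

A company has depots in some cities. The only fluent is $\mathit{Depot}(x)$, and there are static relations $\mathit{Route}_i(x,y_1,\dots,y_k)$ for $1\le i\le m$. Fix any rewards $r_1>\dots>r_m$ and any $\gamma\in(0,1)$. The *depot problem* has these actions:

- $\mathit{ship}_i(x,\vec y)$ requires $\mathit{Depot}(x)\wedge \mathit{Route}_i(x,\vec y)$ and pays $r_i$. Nature picks $j\in\{1,\dots,k\}$ uniformly and makes $\mathit{Depot}(y_j)$ true.
- $\mathit{noop}$ is always executable, changes nothing and pays $r_m$.

Depots never close, and the problem is delete-free.

**Its values.** For a fixed network of routes, let $u$ be the unique bounded solution of the contractive system

$$u(x)=\sup\Big(\{r_m+\gamma u(x)\}\cup\Big\{r_i+\frac\gamma k\sum_j\max(u(x),u(y_j)):\mathit{Route}_i(x,\vec y)\Big\}\Big). \tag{5}$$

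Then $u\ge u_0$, where $u_0=r_m/(1-\gamma)$. Let $M=M(s)$ be the supremum of $u_0$ and the numbers $u(x)$ over the depots $x$ of $s$. We check that $M$ solves the Bellman equation.

The backup of $\mathit{ship}_i(x,\vec y)$ is $r_i+\frac\gamma k\sum_j\max(M,u(y_j))$. This is at least the corresponding term of (5), and at most $u(x)+\gamma(M-u(x))\le M$. The backup of $\mathit{noop}$ is $r_m+\gamma M\le M$. It is at least $u_0$, and at least $r_m+\gamma u(x)$ for every depot $x$. The supremum of the backups is therefore $M$, and so $V^*=M$.

This gives (U1) for the class of all states. It also gives (U2), since shipping from $x$ is not optimal when $u(x)<M$, and $\mathit{noop}$ is not optimal when $u_0<M$.

Let $F$ be the set of negated values of *finite* states. Equivalently, $F$ consists of the numbers $-u(x)$ for cities of finite networks. An isolated city shows that $c_m\in F$, and a city with $\mathit{Route}_1(x,x,\dots,x)$ shows that $c_1\in F$.

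Take cities $y_1,\dots,y_k$ in disjoint finite networks, and add a new city $x$ with the single route $\mathit{Route}_i(x,\vec y)$. If $v=r_i+\frac\gamma k\sum_ju(y_j)$ is less than every $u(y_j)$, then setting $u(x)=v$ extends the solution of (5). Hence $F$ is closed under

$$h_i(\vec x)=-r_i+\frac\gamma k\sum_jx_j$$

whenever the result exceeds all the arguments. This proviso is an open condition, so the closure $\overline F$ has the same property. Since $W$ is compact, $\overline F\subseteq W$, and $\overline F$ is well-ordered.

**Counting the values.** For a point $x$ of a well-ordered set $Z\subseteq\mathbb R$, let $\ell(x)$ be the least type of $Z\cap(x-\delta,x)$ over all $\delta>0$. Say that $Z$ is *closed under $h$ above $p$* if $h(\vec x)\in Z$ whenever all $x_j\in Z\cap(p,\infty)$ and $h(\vec x)>\max_jx_j$.

**Lemma 4** *Let $Z$ be compact, well-ordered, and closed above $p$ under a map $h$ of arity $i\ge1$ with fixed point $c$. If $z\in Z\cap(p,c)$, then $c\in Z$, and some value $\Lambda$ of $\varphi_{i-1}$ satisfies $\ell(z)<\Lambda\le\ell(c)$.*

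*Proof.* For $i=1$, the map $h$ sends $Z\cap(p,c)$ into itself. The points $h^n(z)$ increase to $c$ and satisfy $\ell(h^n(z))\ge\ell(z)$. So $c\in Z$ and $\ell(c)\ge(\ell(z)+1)\cdot\omega$, which is a power of $\omega$ greater than $\ell(z)$.

Let $i>1$. Fixing the last argument of $h$ at $y$ gives a map $h_y$ of arity $i-1$, with fixed point

$$f(y)=c+t(y-c),\qquad t=\frac{a_i}{1-a_1-\dots-a_{i-1}}\in(0,1).$$

Choose $q\in(p,z)$ with $h(q,\dots,q)>z$. Enumerate $Z\cap(q,z]$ increasingly as $(y_\xi)_{\xi\le\theta}$, so that $y_\theta=z$ and $\theta\ge\ell(z)$.

For each such $y$, the map $h_y$ exceeds $z\ge y$ on all arguments above $q$. Hence $Z$ is closed under $h_y$ above $q$, and $f(y)>z$. We apply the induction hypothesis to $h_y$ in two ways.

- Starting from $z$, it gives $f(y)\in Z$ and a value of $\varphi_{i-2}$ in $(\ell(z),\ell(f(y))]$.
- Starting from $f(y')$ for an earlier $y'$, it gives a value of $\varphi_{i-2}$ in $(\ell(f(y')),\ell(f(y))]$.

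By transfinite induction, using continuity at limits, $\ell(f(y_\xi))\ge\varphi_{i-2}(\xi)$. Taking $\xi=\theta$, we have

$$f(z)\in Z,\qquad \ell(f(z))>\ell(z),\qquad \ell(f(z))\ge\varphi_{i-2}(\ell(z)).$$

This holds for every $z\in Z\cap(p,c)$, so it can be iterated. The points $f^n(z)$ increase to $c$, which therefore lies in $Z$. The ordinal $\Lambda=\sup_n\ell(f^n(z))$ satisfies $\ell(z)<\Lambda\le\ell(c)$. It is a fixed point of $\varphi_{i-2}$, and thus a value of $\varphi_{i-1}$. ∎

Apply Lemma 4 to $\overline F$ with $h=h_i$ and $z=c_{i-1}$, for $i=2,\dots,m$ in turn. This gives $\ell(c_i)\ge\varphi_{k-1}(i-2)$. So the part of $\overline F$ below $c_m$ has type at least $\Lambda=\varphi_{k-1}(m-2)$.

The elements of $\overline F$ in successor positions are isolated, and hence belong to $F$. So does $c_m$. Together with the bound of Section 4.3, this shows that

$$\mathrm{ot}(F)=\mathrm{ot}(W)=\Lambda+1.$$

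**Arbitrary rules.** Since $\Lambda=\omega^\Lambda=\omega\Lambda$, Lemma 1 shows that the rank is at least $\Lambda$. By Theorem 1, every optimal list has length at least $\Lambda+1$.

**Existential rules on finite states.** In the depot problem the rules (4) are existential. To see this, assume inductively that the conditions $V^{n-1}\ge t$ are existential. A condition $Q^n\ge t$ is a finite disjunction of conjunctions of their regressions, and regression only replaces $\mathit{Depot}(z)$ by $\mathit{Depot}(z)\vee z=y_j$. The condition $V^n\ge t$ then says that some executable action has $Q^n\ge t$.

Conversely, take any list of existential rules that is optimal on all finite states. For each value $v$ of a finite state, let $\xi(v)$ be the least index of a rule that fires in some finite state of value at most $v$. If $v<v'$, then $\xi(v')\le\xi(v)$.

Suppose equality holds. Let rule $\xi(v)$ select $a$ in a finite state $s$ of value at most $v$, and let $t$ be a finite state of value $v'$. The state $s\sqcup t$ has value $v'$, so no earlier rule fires in it. Rule $\xi(v)$ still selects $a$ there, because existential formulae are preserved under extensions. This contradicts (U2).

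So $\xi$ strictly increases as the value decreases, and the list has length at least $\mathrm{ot}(F)$. In summary:

**Theorem 3** *For $k,m\ge2$, any $\gamma\in(0,1)$ and any rewards $r_1>\dots>r_m$, each of the following equals $\varphi_{k-1}(m-2)+1$ in the depot problem:*

1. *the order type of the optimal values of finite states, in decreasing order;*
2. *the length of the shortest optimal list;*
3. *the length of the shortest list of existential rules that is optimal on all finite states.*

Item 3 needs some restriction on the rules. Unrestricted first-order rules can treat the finite states one isomorphism type at a time, in a list of length $\omega$.

For a concrete instance, take $k=m=2$, rewards 1 and 0, and $\gamma=1/2$. The company simply wants a depot on a paying route as soon as possible. The first rows have values $2,\,1,\,3/4,\,11/16,\dots$. These converge to $2/3$, the value of retrying a route that reaches a paying city with probability one half and a dead end otherwise. That is row $\omega$. The row of value 0 is row $\varepsilon_0$.

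## 5 FOMDPs with Setbacks

Once setbacks are allowed, the numbers of outcomes and rewards no longer limit the length. For rational FOMDPs the only limit is computability. Recall that an ordinal is *recursive* if it is the type of a computable well-ordering.

**The rank is recursive.** For a set $S$ of sentences, let $\Gamma(S)$ consist of $S$ together with the sentence "$\psi$ does not fire" for each rule $\psi$ such that

$$S\vdash\forall a\,(\psi(a)\supset \mathit{Opt}_n(a))\quad\text{for every }n.$$

By the completeness theorem, the $\alpha$-th iterate of $\Gamma$ from the empty set axiomatizes $D^\alpha$. For a rational FOMDP, $\Gamma$ is monotone and arithmetical. Spector [1961] proved that every element of the least fixed point of such an operator enters at a recursive stage.

If the rank is $\beta$, this fixed point is inconsistent. A finite inconsistent subset appears by some recursive stage $\alpha$. Then $D^\alpha=\emptyset$, so $\beta<\alpha$ and $\beta$ is recursive.

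**An FOMDP for each tree.** Let $\mathcal T$ be a nonempty computable tree of finite sequences of natural numbers. Consider a counter machine [Minsky, 1967] that reads an infinite string of bits. It stores a node $\sigma$, initially the root, and a number $j$, initially 0. It repeatedly decides whether $\sigma j\in\mathcal T$ and then reads a bit.

- On 0, it increments $j$.
- On 1 with $\sigma j\in\mathcal T$, it immediately pays one unit, replaces $\sigma$ by $\sigma j$, and resets $j$.
- On 1 otherwise, it idles forever.

We simulate this machine by a deterministic FOMDP with $\gamma=1/3$. The static relations are $\mathit{Next}(x,y)$ and $\mathit{Bit}(x)$. There is a unary fluent for each control state, each counter and the reading head. A state is *ready* if all fluents are empty and $\mathit{Next}$ is the graph of an injective total function that is not onto.

In a ready state, the executable actions are $\mathit{pick}(x)$ for objects $x$ without a predecessor. This action pays 0 and places the initial control state, the counters and the head at $x$. In every other state the only executable action is $\mathit{tick}$. It performs one machine step and pays what the machine pays, which is 0 or 1.

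The counters and the head are pointers into the $\mathit{Next}$-chain from $x$, the input is read from $\mathit{Bit}$, and the current control fluent holds of $x$. All these updates are first-order. Their behavior in ill-formed states is irrelevant, since the only executable action is always optimal.

Let $g(\sigma)$ be the Q-value of a pick after which the last node accepted by the machine is $\sigma$. Every $\sigma\in\mathcal T$ arises from some input. For fixed $\sigma$, the payment for $\sigma j$ comes later as $j$ grows. With $\gamma=1/3$, reward streams are compared lexicographically. Hence $g(\sigma)>g(\tau)$ iff $\sigma$ properly extends $\tau$ or is smaller at their first difference. That is, $\sigma$ precedes $\tau$ in the *Kleene–Brouwer order*, which is a well-order iff $\mathcal T$ has no infinite branch [Rogers, 1967].

If $\mathcal T$ has an infinite branch, form a ready state with one chain for each finite initial segment of the branch. This state has no optimal action. If $\mathcal T$ has no infinite branch, the Q-values of picks form the downward well-ordered set $Y=g(\mathcal T)$, and every state has an optimal action.

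The absence of an infinite branch is a $\Pi^1_1$-complete property of computable trees [Rogers, 1967]. The existence of an optimal list is therefore $\Pi^1_1$-hard. It is also in $\Pi^1_1$, since by Theorem 1 it says that every countable state has an action satisfying all the $\mathit{Opt}_n$.

**Realizing each rank.** For each recursive $\beta$ there is a computable tree of Kleene–Brouwer type $\omega^\beta+1$, built by recursion on a notation for $\beta$. Take two nodes for $\beta=0$. At a successor, attach $\omega$ copies of the previous tree to a new root. At a limit, attach the trees for a computable increasing cofinal sequence.

For this tree, the ready states satisfy (U1) and (U2), and their set of values is $Y$. By Lemma 1 the rank is at least $\beta$.

For the reverse inequality, note that $D^1$ contains only theories of ready states. We show by induction that every ready theory in $D^\alpha$ has its value in $Y^{(\alpha)}$. Only the successor step needs proof.

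Let $v$ be isolated in $Y^{(\alpha)}$. Choose $\delta>0$ so that $(v,v+2\delta)$ misses $Y^{(\alpha)}$ and $(v-2\delta,v)$ misses $Y$. Choose $n$ with $K\gamma^n<\delta$, and consider the rule that selects the executable picks $a$ with

$$|V^n(s)-v|<\delta\quad\text{and}\quad|Q^n(a,s)-v|<\delta.$$

It fires in every ready state of value $v$. Wherever it fires on $D^\alpha$, the choice of $\delta$ forces $V^*=v$, and then $Q^*=v$ for every selected action. So the rule is safe on $D^\alpha$, and no ready theory of value $v$ remains in $D^{\alpha+1}$.

Since $Y^{(\beta+1)}=\emptyset$, the rank is exactly $\beta$. This establishes:

**Theorem 4** *The lengths of shortest optimal lists of rational FOMDPs are exactly the ordinals $\omega\beta+1$ with $\beta$ recursive. Deciding whether a rational FOMDP has an optimal policy in every domain is $\Pi^1_1$-complete. Both statements remain true for deterministic FOMDPs with rewards 0 and 1 and $\gamma=1/3$.*

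## 6 Concluding Remarks

Case statements are expressive enough for exact discounted planning, provided their rows may be indexed by ordinals. Whenever optimal policies exist in all domains, one such statement describes optimal behavior in all of them. For progressive problems with $k,m\ge2$, the worst-case length is set by the number of nature's choices and the number of reward values. The discount factor does not affect it.

Several questions remain. Each row in Theorem 2 comes from finitely many iterations, but we have not bounded their number. The extremely small gaps between fusible numbers [Erickson *et al.*, 2022] suggest that it can be enormous, though we have not proved this in the discounted setting. Our arguments also use discounting to make optimality a closed condition, and we do not know whether Theorem 1 extends to undiscounted goal probabilities. Finally, it would be useful to find broad syntactic conditions under which the rank is 0, since these are exactly the problems that an ordinary finite case statement solves.
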